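# ON THE NONCONVERGENCE OF A PROXIMAL-GRADIENT METHOD FOR CONVEX PROBLEMS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bento and Santiago proved that a backtracking proximal gradient method on Hadamard manifolds converges, for a 1-coercive objective whose smooth term is merely $C^1$, if it accumulates at an isolated critical point. We ask whether convexity of both terms can replace isolatedness, and show that it can if and only if the manifold is the Euclidean line or plane. On every other Hadamard manifold we construct a convex problem with the Kurdyka–Łojasiewicz property whose iterates accumulate on a whole geodesic segment. In $\mathbb R^n$, $n\ge3$, we find the sharp threshold among gradient moduli of continuity $(\log(1/t))^{-a}$: convergence holds for all 1-coercive convex problems exactly when $a>\frac12-\frac1n$. On every non-flat Hadamard manifold of dimension $n$, it can still fail for $a=\frac12-\frac1{2n}$.

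**Keywords.** Convex composite optimization; Counterexample; Hadamard manifolds; Modulus of continuity; Proximal-gradient method.

## 1. INTRODUCTION

We consider the problem
$$\min_{x\in\mathscr M}F(x):=f(x)+g(x),\tag{1.1}$$
where $\mathscr M$ is a smooth Hadamard manifold of finite dimension $n\geq1$, $f:\mathscr M\to\mathbb R$ is of class $C^1$, $g:\mathscr M\to\mathbb R$ is convex, and $F$ is 1-coercive. We call the problem *convex* if $f$ is convex as well. Bento and Santiago [3] studied the iteration
$$x_{k+1}=\operatorname{prox}_{\alpha_kg}\big(\exp_{x_k}(-\alpha_k\operatorname{grad}f(x_k))\big),\tag{1.2}$$
which comes from [8], with the stepsize reduced until
$$F(x_{k+1})+\frac{\sigma}{2\alpha_k}d^2(x_k,x_{k+1})\le F(x_k).\tag{1.3}$$
This is the monotone form of the test in [15], analyzed in Euclidean space by Kanzow and Mehlitz [11]. Without any Lipschitz assumption, it is shown in [3] that accumulation points are critical, and that the sequence converges if one of them is an isolated critical point.

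Some extra hypothesis is needed, since descent sequences for smooth nonconvex functions need not converge [1]. The Kurdyka–Łojasiewicz (KL) property suffices when the gradient is Lipschitz [8] or, in Euclidean space, locally Lipschitz [10]. For a gradient that is only continuous, the natural candidate is convexity. In $\mathbb R^n$ with $g=0$, (1.3) is the Armijo test, and convexity does give convergence [6]. For general convex $g$, Bello Cruz and Nghia [2] and Salzo [13] obtained convergence in Hilbert spaces without a Lipschitz gradient, for several line searches other than (1.3). On manifolds, Bergmann et al. [4] derived rates in function values for convex problems with Lipschitz gradient, and observed that their inequalities do not yield Fejér monotonicity. Bolte and Pauwels [5] gave convex counterexamples for other methods, including gradient descent with exact line search. We know of no earlier convex counterexample for (1.2)–(1.3).

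In this paper, we show that convexity is not enough, even together with the KL property, and we measure the smoothness that is missing. Suppose that $\operatorname{grad}f$ has modulus of continuity $O((\log(1/t))^{-a})$ on compact sets. For convex problems we prove the following.

| Manifold | Convergence can fail | Convergence always holds |
|---|---|---|
| $\mathbb R$ or $\mathbb R^2$ | never | for every convex $f\in C^1$ |
| $\mathbb R^n$, $n\ge3$ | $a\le\frac12-\frac1n$ | $a>\frac12-\frac1n$ |
| non-flat, dimension $n$ | $a\le\frac12-\frac1{2n}$ | $a>\frac12$, if $f$ and $g$ have a common minimizer |

Thus a single tangent plane of negative curvature destroys convergence in dimension two, and in higher dimensions it makes the Euclidean threshold insufficient. The exact threshold on non-flat manifolds is not determined here.

As in [5, 14], the examples are built by prescribing an orbit and fitting functions to it. The positive result for $n\ge3$ uses a count of spherical caps, a device familiar from the approximation of convex bodies [7].

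Section 2 fixes notation and recalls the method. Section 3 constructs the examples, Section 4 proves the convergence results, and Section 5 concludes.

## 2. PRELIMINARIES

**2.1. Notations.** Our geometric references are [9, 12]. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. The positive constants $c,C$ may change from line to line.

**Definition 2.1.** Let $a>0$. The function $f$ satisfies $(\mathrm L_a)$ if, on every compact set,
$$\|\operatorname{grad}f(x')-\mathscr P_{x,x'}\operatorname{grad}f(x)\|\lesssim\big(\log(1/d(x,x'))\big)^{-a}\quad\text{for }0<d(x,x')\le\tfrac12,$$
where $\mathscr P_{x,x'}$ is parallel transport along the geodesic from $x$ to $x'$.

The condition can equivalently be imposed on partial derivatives in charts. A locally Hölder gradient satisfies it for every $a$. Integrating along geodesics, it gives, on compact sets,
$$|f(x')-f(x)-\langle\operatorname{grad}f(x),\exp_x^{-1}x'\rangle|\lesssim d(x,x')\big(\log(1/d(x,x'))\big)^{-a}.\tag{2.1}$$

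Let $\gamma$ be a unit-speed geodesic with parallel orthonormal normal fields $E_1,\dots,E_{n-1}$. The Fermi coordinates $(t,y)\mapsto\exp_{\gamma(t)}(\sum y_iE_i(t))$ form a global chart, and $\rho=|y|$ is the distance to $\gamma$, a convex function. Locally uniformly in $t$, the metric is Euclidean up to $O(\rho^2)$, all Christoffel symbols are $O(\rho)$, and
$$\Gamma^i_{tt}=-(R(t)y)_i+O(\rho^2).\tag{2.2}$$
Here $R(t)$ is the positive semidefinite matrix for which $-\langle R(t)\theta,\theta\rangle$, $|\theta|=1$, is the sectional curvature of the plane spanned by $\gamma'$ and $\sum\theta_iE_i$. We write $D,D^2$ for coordinate derivatives and $\operatorname{Hess}$ for the Riemannian Hessian.

**2.2. The method and its basic properties.**

**Algorithm 1** ([3]). Fix $x_0\in\mathscr M$, $0<\alpha_{\min}\le\alpha_{\max}$ and $\tau,\sigma\in(0,1)$. At iteration $k$, choose $\alpha_k^0\in[\alpha_{\min},\alpha_{\max}]$ and evaluate (1.2) with the stepsizes $\alpha_k^0,\tau\alpha_k^0,\tau^2\alpha_k^0,\dots$. Stop if the trial point equals $x_k$. Otherwise, accept the first trial that satisfies (1.3).

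We only consider infinite runs, and put $\delta_k=d(x_k,x_{k+1})$.

**Proposition 2.1** ([3, Lemma 4.1 and Theorem 4.1]). *The sequence $\{x_k\}$ is bounded, $\sum\delta_k^2/\alpha_k<\infty$, and every accumulation point $x$ satisfies $-\operatorname{grad}f(x)\in\partial g(x)$.*

For a convex problem, the accumulation points therefore lie in the compact convex set $S=\operatorname{argmin}F$. Consequently, $\{x_k\}$ converges if the positive parts of $d^2(x_{k+1},z)-d^2(x_k,z)$ are summable for each $z\in S$.

We group the steps into the finite sets $I_j=\{k:2^{-j-1}<\delta_k\le2^{-j}\}$.

**Lemma 2.1.** *Assume that $\min F=0$. Let $B\subset I_j$, and suppose that $F(x_{k+1})\le\lambda2^{-j}$ and $\alpha_k\le\bar\alpha$ for all $k\in B$. Then*
$$\sum_{k\in B}\alpha_k\delta_k\le\bar\alpha2^{-j}+4\bar\alpha^2\lambda/\sigma .$$

*Proof.* The first index $k_0$ of $B$ contributes at most $\bar\alpha2^{-j}$. For the others, $\alpha_k\delta_k\le\bar\alpha^22^{j+1}\delta_k^2/\alpha_k$, and (1.3) gives $\sum_{k>k_0}\delta_k^2/\alpha_k\le2F(x_{k_0+1})/\sigma$. □

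## 3. A NONCONVERGENT PROXIMAL-GRADIENT SEQUENCE

In this section $\mathscr M$ is neither $\mathbb R$ nor $\mathbb R^2$, and a stepsize $\alpha>0$ is fixed. For large $s$, put $b(s)=s^{-1/n}$ and $\omega(s)=s^{-a}$, where $a$ and a further function $w(s)$ are as follows.

- *Flat case* ($\mathscr M=\mathbb R^n$, $n\ge3$). Set $a=\frac12-\frac1n$ and $w=1$. Let $\gamma$ be any line and $V=\mathbb S^{n-2}$.
- *Non-flat case.* Set $a=\frac12-\frac1{2n}$ and $w=b$. Choose $\gamma$ with $R(0)\ne0$, and $c_0>0$ such that $V=\{\theta\in\mathbb S^{n-2}:\langle R(0)\theta,\theta\rangle>c_0\}$ is nonempty.

In both cases,
$$0<a<\tfrac12,\qquad\omega^2b^2/w=1/s.\tag{3.1}$$

The idea is to let the iterates jump back and forth across $\gamma$ at distance $r=e^{-s}$. Each jump lowers $F\asymp r\omega$ by an amount of order $r^2$, which is enough for (1.3). It thus takes about $\omega/r$ steps to increase $s$ by one. Convexity leaves room for a derivative of order $r\omega b^2/w$ in the direction of $\gamma$. By (3.1), the iterates can then drift along $\gamma$ at the nonintegrable speed $1/s$.

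Accordingly, we put $T(s)=\varepsilon\sin(\log s)$ with $\varepsilon\in(0,1]$. Constants in this section do not depend on $\varepsilon$.

**3.1. Two convex functions near the geodesic.** We denote covariant derivatives on $\mathbb S^{n-2}$ by $\nabla$.

**Lemma 3.1.** *There are a compact set $V'\subset V$, a smooth curve $\nu(s)\in V'$, and a smooth function $H(s,\theta)$, defined for large $s$, even in $\theta$ and independent of $\theta$ outside $V'$, such that, with $K=-H_s$:*

(i) $\omega\le H\lesssim\omega$, $\ K\ge a\omega/s$, $\ K_s\le K/2$, *and* $|K_s|+|K_{ss}|\lesssim K$;

(ii) $|\partial_s^i\nabla^mH|\lesssim\omega b^{2-m}$ *whenever* $i+m\ge1$;

(iii) $|\nabla^2H|\le\omega/2$, $\ |\nabla K|^2\le\omega K/16$, *and* $|\nabla K_s|^2\lesssim\omega K$;

(iv) $|\nu^{(i)}|\lesssim b$ *for* $i\ge1$, *and* $K(s,\theta)\ge c\,\omega b^2$ *if* $|\theta-\nu(s)|\le b$.

*Proof.* If $n=2$, take $H=\omega$ and $\nu=1$. Let $n\ge3$, and fix a smooth embedding $\iota:[0,1]^{n-2}\to V$.

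A *cycle of level $l$* is a closed walk from the origin along the edges of the grid of mesh $2^{-l}$ in the cube, obtained by following a Hamiltonian path forward and back. It has $\asymp2^{l(n-2)}$ entries. Concatenate $4^l$ cycles of level $l$, for $l=1,2,\dots$. This gives points $z_1,z_2,\dots$ whose meshes $b_j$ satisfy $b_j\asymp j^{-1/n}$. On $[j,j+1]$, let $\nu$ be the image under $\iota$ of the segment from $z_j$ to $z_{j+1}$, parametrized by a fixed smooth step function. Then $|\nu^{(i)}|\lesssim b$. For a suitable $C_0$, the conditions $s\in[j,j+1]$ and $|\theta-\nu(s)|\le b(s)$ imply $|\theta-\iota(z_j)|\le C_0b_j$.

Take even bump functions $\varphi_j\ge0$ with $|\nabla^m\varphi_j|\lesssim b_j^{-m}$, equal to a constant $c_1>0$ within distance $C_0b_j$ of $\pm\iota(z_j)$, and supported within twice that distance. Within a cycle the supports have bounded overlap. So, for small $c_1$, the sum over each cycle is at most $1$. Add the deficit to the last function of the cycle, making the sum exactly $1$. Every partial sum within a cycle then has $m$-th derivatives $O(b_j^{-m})$. We discard the cycles before some index $j_0$, so that the remaining $\varphi_j$ are constant outside a compact set $V'\subset V$.

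Put $\eta_j=b_j^{2+na}\asymp\omega(j)b(j)^2$ and $L(\xi)=(1+e^{\xi/2})^{-1}$. For a small $\lambda>0$, define
$$H(s,\theta)=\omega(s)+\lambda\sum_{j\ge j_0}\eta_jL(s-j)\varphi_j(\theta).$$
The tail $Z_J=\sum_{j\ge J}\eta_j\varphi_j$ consists of one partial cycle and of complete cycles. The latter add up to a constant of size $O(\omega(J))$, since level $l$ contributes $4^l2^{-l(2+na)}=2^{-lna}$. Hence $Z_J\lesssim\omega(J)$, and $|\nabla^mZ_J|\lesssim\omega(J)b(J)^{2-m}$ for $m\ge1$. Summation by parts writes the series defining $H$ as a combination of the $Z_J$ with weights $O(e^{-|s-J|/2})$. This proves smoothness, $H\lesssim\omega$, and (ii) for $i=0$.

Next,
$$K=a\omega/s+\lambda\sum_j\eta_j|L'(s-j)|\varphi_j.$$
We have $|L''|\le|L'|/2$ and $|L^{(i)}(\xi)|\lesssim|L'(\xi)|\lesssim e^{-|\xi|/2}$ for $i\ge1$. These bounds give (i) and the rest of (ii). The term $j=\lfloor s\rfloor$ gives the lower bound in (iv).

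Finally, $|\nabla^2H|+|\nabla^2K|\le C\lambda\omega$, with $C$ independent of $\lambda$. A nonnegative function $\varphi$ on the sphere satisfies Glaeser's inequality $|\nabla\varphi|^2\le2\varphi\sup|\nabla^2\varphi|$. Applying it to $K$ and to $CK+K_s$, and taking $\lambda$ small, we obtain (iii). □

At a point $(t,y)$ with $y\neq 0$, we now write $s=-\log\rho$ and $\theta=y/\rho$. Quadratic forms are evaluated on a vector $(\dot t,\dot y)$, where $\dot y=\dot\rho\,\theta+\dot y_\perp$ and $\dot y_\perp\perp\theta$. Define
$$g_0=\Phi(y):=\rho H(s,\theta),\qquad f_0=\begin{cases}\Phi+\mu\rho K\,(t-T(s))^2&\text{in the flat case},\\ \Phi&\text{in the non-flat case},\end{cases}$$
with both functions equal to zero on $\gamma$. Define also
$$\mathcal Q=\frac{\dot t^2}{w^2}+\frac{\dot\rho^2}{\rho^2}+\frac{|\dot y_\perp|^2}{b^2\rho^2},\qquad\mathcal U=\{|t-T(s)|\le w,\ \min_\pm|\theta\mp\nu(s)|\le b\}.$$

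**Lemma 3.2.** *There are $\mu,\rho_0>0$, independent of $\varepsilon$, with the following properties on $\{|t|\le\rho_0,\ 0<\rho\le\rho_0\}$. Both $f_0$ and $g_0$ have nonnegative Hessian, and $\operatorname{Hess}f_0\ge c\,\rho\omega b^2\mathcal Q$ at the points of $\mathcal U$.*

*Proof.* For any $G(s,\theta)$, polar coordinates give $D_y(\rho G)=(G-G_s)\theta+\nabla G$ and
$$\rho D^2(\rho G)=(G_{ss}-G_s)\dot\rho^2-2\dot\rho\langle\nabla G_s,\dot y_\perp\rangle+\nabla^2G[\dot y_\perp,\dot y_\perp]+(G-G_s)|\dot y_\perp|^2.\tag{3.2}$$
Let $\mathcal B=(K\dot\rho^2+\omega|\dot y_\perp|^2)/\rho$. With $G=H$, Lemma 3.1(i),(iii) yields $D^2\Phi\ge\mathcal B/4$.

In the flat case, put $\kappa=\rho K$ and $\beta=t-T(s)$. Using (3.2) with $G=K$, and $|T'|+|T''|\lesssim1$, we get
$$|D^2\kappa|\lesssim\mathcal B,\qquad(D\kappa)^2\lesssim\kappa\mathcal B,\qquad\kappa(DT)^2+\kappa|D^2T|\lesssim\mathcal B.$$
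Since $\beta$ is bounded,
$$D^2(\kappa\beta^2)=\beta^2D^2\kappa+4\beta\,D\kappa\,D\beta+2\kappa(D\beta)^2+2\kappa\beta D^2\beta\ge\tfrac12\kappa\dot t^2-C\mathcal B.$$
Thus $\operatorname{Hess}f_0\ge c(\mathcal B+\rho K\dot t^2)$ for small $\mu$.

In the non-flat case, where $\theta\notin V'$, the function $\Phi$ is an increasing convex function of $\rho$, so its Hessian is nonnegative. Where $\theta\in V$, use $D\Phi=(H+K)\theta+O(\omega b)$ and (2.2) to obtain
$$\operatorname{Hess}\Phi=D^2\Phi+\rho\big[(H+K)\langle R(t)\theta,\theta\rangle+o(\omega)\big]\dot t^2+O(\rho\omega)\big(|\dot t||\dot y|+|\dot y|^2\big)$$
as $\rho\to0$. Since $\mathcal B\ge a\omega|\dot y|^2/(s\rho)$, the last term is absorbed for small $\rho_0$. Therefore $\operatorname{Hess}\Phi\ge c(\mathcal B+\rho\omega\dot t^2)$ there.

In both cases, Lemma 3.1(iv) gives the bound on $\mathcal U$. □

**3.2. The orbit.** For a function $u$ of $s$, we write $u=O_*(\phi)$ if $u$ and each of its derivatives are $O(\phi)$ as $s\to\infty$. Put
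$$r=e^{-s},\qquad h=\frac{3r}{\alpha\omega},\qquad s^+=s+h(s),\qquad Y(s)=r\nu(s),\qquad p(s)=D\Phi(Y(s)).$$
By Lemma 3.1(ii),(iv), along the curve $(s,\nu(s))$ we have
$$p=O_*(\omega),\qquad\nu=\frac{p}{H+K}+O_*(b),\qquad\frac{d}{ds}\Phi(Y(s))\le-(1-o(1))r\omega.\tag{3.3}$$

For a covector $\xi$ at $x'$, written in coordinates, define the covector
$$\Psi(x,x',\xi)=\alpha^{-1}\big(\exp_x^{-1}\exp_{x'}(\alpha\xi^\sharp)\big)^\flat$$
at $x$. If $g$ is convex and differentiable, the step (1.2) with stepsize $\alpha$ sends $x$ to $x'$ if and only if
$$Df(x)=-\Psi(x,x',Dg(x')).\tag{3.4}$$

Given a function $\zeta(s)$, define two curves $X_\pm(s)=(T(s)\pm\zeta(s),\pm Y(s))$. The correction to $Df_0$ that makes $X_\pm(s)$ jump to $X_\mp(s^+)$ is
$$W_\pm(s)=-\Psi\big(X_\pm(s),X_\mp(s^+),Dg_0(X_\mp(s^+))\big)-Df_0(X_\pm(s)).$$
The matching correction to the values of $f_0$ is $A_\pm(s)=-\int_s^\infty W_\pm\cdot X_\pm'$. We denote the components of $W_\pm$ by $W^t_\pm$ and $W^y_\pm$.

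**Lemma 3.3.** *There is $\zeta=O_*(h)$, equal to zero in the flat case, such that:*

(i) $W_\pm=O_*(h)$, *and both $wW_\pm^t$ and $A_\pm$ are* $O_*\big((\varepsilon+\omega)r\omega b^2\big)$;

(ii) *for large $s$, the functions $E_\pm=2\Phi(Y)+A_\pm$ satisfy*
$$E_\pm(s)-E_\mp(s^+)\ge\frac1{2\alpha}d^2\big(X_\pm(s),X_\mp(s^+)\big).$$

*Proof.* Since $\Psi(x,x,\xi)=\xi$, we can write
$$\Psi(x,x',\xi)=\xi+M(x,x',\xi)(x'-x),$$
where $M$ is smooth and $M(x,x,\xi)=-\partial_x\Psi(x,x,\xi)$. At a point $x=\gamma(t)$ the Christoffel symbols vanish. Hence $\alpha M(x,x,\xi)$ is the Hessian at $x$ of $\frac12d^2(\cdot,\exp_x(\alpha\xi^\sharp))$. This Hessian has the form $I+N(t,\xi)$, where $N$ is smooth, $N=O(|\xi|^2)$ and $N(t,\xi)\xi=0$. In the flat case $N=0$.

Let $N_\pm=N(T(s),(0,\mp p(s)))$. Define $\beta_\pm=1+N_\pm^{tt}$, and let $\kappa_\pm$ be the $t$-component of $N_\pm(0,\nu)$. Since $N_\pm(0,p)=0$, (3.3) gives
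$$N_\pm=O_*(\omega^2),\qquad\kappa_\pm=O_*(\omega^2b).$$
Choose
$$\zeta=\frac{(\beta_+-\beta_-)T'h-2r(\kappa_++\kappa_-)}{2(\beta_++\beta_-)}=O_*(\varepsilon h/s+r\omega^2b).$$
This vanishes in the flat case. So in both cases $f_0(X_\pm)=\Phi(Y)$ and $Df_0(X_\pm)=(0,\pm p)$. Moreover,
$$\Delta_\pm:=X_\mp(s^+)-X_\pm(s)=(T'h\mp2\zeta,\ \mp2r\nu)+O_*(h^2),$$
$$W_\pm=\big(0,\pm(p(s^+)-p(s))\big)-\alpha^{-1}\big(I+N_\pm+O_*(h)\big)\Delta_\pm.\tag{3.5}$$
In particular, $W_\pm=O_*(h)$ and
$$\alpha W^t_\pm=-\beta_\pm(T'h\mp2\zeta)\pm2r\kappa_\pm+O_*(h^2).$$
Our choice of $\zeta$ makes the main term the same for both signs. Thus $W^t_\pm=q+O_*(h^2)$, where $q=O_*(\varepsilon h/s+r\omega^2b)$ and the term $r\omega^2b$ is absent in the flat case. By (3.1), $h/s=(3/\alpha)\,r\omega b^2/w$. This proves the bound on $wW^t_\pm$. The bound on $A_\pm$ follows from $A_\pm'=qT'+O_*(h^2)$ and $T'=O_*(1/s)=O_*(w)$.

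To prove (ii), observe that $T'h$, $\zeta$, $\zeta'$ and $W^t_\pm$ are $o(r)$. Hence $|\Delta_\pm|$ and the corresponding Riemannian distance are $(2+o(1))r$. We have
$$(A_+-A_-)'=(W^t_+-W^t_-)T'+(W^t_++W^t_-)\zeta'+(W^y_++W^y_-)\cdot Y'.$$
The first term is $O(h^2/s)=o(r^2)$, because $a<\frac12$. The second term is $o(r^2)$. In the third term the increments of $p$ in (3.5) cancel, so its modulus is at most $(4/\alpha+o(1))r^2$. Integration gives
$$|A_+-A_-|\le(2/\alpha+o(1))r^2.$$
By (3.3) and (i), $E_\pm'\le-(2-o(1))r\omega$. Therefore
$$E_\pm(s)-E_\mp(s^+)\ge(2-o(1))r\omega h-|A_+(s)-A_-(s)|\ge(4/\alpha-o(1))r^2.$$
The right-hand side in (ii) is $(2/\alpha+o(1))r^2$, so (ii) follows. □

We can now state the main result of this section.

**Theorem 3.1.** *Let $\alpha>0$. Let $a=\frac12-\frac1n$ if $\mathscr M=\mathbb R^n$ with $n\ge3$, and let $a=\frac12-\frac1{2n}$ if $\mathscr M$ is not flat. There are nonnegative, 1-coercive, convex $C^1$ functions $f,g$ satisfying $(\mathrm L_a)$ and having a common zero, and a point $x_0$, with the following properties.*

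(i) *For all $\sigma,\tau\in(0,1)$, Algorithm 1 with $\alpha_k^0\equiv\alpha$ accepts its first trial at every iteration.*

(ii) *The set of accumulation points of $\{x_k\}$ is a nondegenerate geodesic segment.*

(iii) *Near this segment, $\|\operatorname{grad}F\|\ge c\,(\log(1/F))^{-a}$ wherever $F>0$. In particular, $F$ has the KL property there with every exponent in $(0,1)$.*

*Proof.* We first correct $f_0$ along the two curves. Let $\chi$ be smooth, with $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$. At $x=(t,y)$, put
$$z_0=\frac{t-T(s)}{w},\qquad z_\pm=\frac{\theta\mp\nu(s)}{b}.$$
For a large $s_1$, define $P=0$ on $\gamma$ and, elsewhere,
$$P(x)=\chi(s_1+1-s)\,\chi(z_0^2)\sum_\pm\chi(|z_\pm|^2)\big[A_\pm(s)+W_\pm(s)\cdot(x-X_\pm(s))\big].$$
This function vanishes outside $\mathcal U$. Since $A_\pm'=W_\pm\cdot X_\pm'$, for $s\ge s_1+1$ we have
$$P(X_\pm(s))=A_\pm(s),\qquad DP(X_\pm(s))=W_\pm(s).\tag{3.6}$$

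The bracket in the definition of $P$ equals
$$A_\pm+W^t_\pm(wz_0\mp\zeta)+rb\,W^y_\pm\cdot z_\pm.$$
By Lemma 3.3(i), each summand of $P$, viewed as a function of $(s,z_0,z_\pm)$, is $O((\varepsilon+\omega)r\omega b^2)$ together with its first two derivatives.

On the support of such a summand, each scalar component $u$ of $(s,z_0,z_\pm)$ satisfies $(Du)^2+|D^2u|\lesssim\mathcal Q$. This follows from $T'=O_*(w)$, $\nu'=O_*(b)$, $D\theta=\dot y_\perp/\rho$, and
$$|D^2s|\le|\dot y|^2/\rho^2,\qquad|D^2\theta|\lesssim(|\dot\rho||\dot y_\perp|+|\dot y_\perp|^2)/\rho^2.$$
In the non-flat case, the Christoffel symbols add $O(1/b)(\dot t^2+|\dot y|^2)\lesssim\mathcal Q$ to $\operatorname{Hess}u$. The chain rule now gives
$$|\operatorname{Hess}P|\le C(\varepsilon+\omega(s_1))\,\rho\omega b^2\mathcal Q.$$
Fix $\varepsilon<\rho_0/8$ small and then $s_1$ large. By Lemma 3.2, $f_1=f_0+P$ has nonnegative Hessian on $\mathscr B\setminus\gamma$, where $\mathscr B$ is the open ball of radius $\rho_0$ about $o=\gamma(0)$. We may also assume that $f_1\geq\rho\omega/2$ on $\mathscr B\setminus\gamma$.

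The preceding estimates show that both $\phi=f_1$ and $\phi=g_0$ satisfy
$$\phi\asymp\rho\omega,\qquad|D\phi|\lesssim\omega,\qquad|D^2\phi|\lesssim1/\rho.$$
So $\phi$ is $C^1$ across $\gamma$. A geodesic either lies in $\gamma$ or meets it at most once, and therefore $\phi$ is convex on $\mathscr B$.

To check $(\mathrm L_a)$, take two points at a small coordinate distance $\delta$. If one of them has $\rho\le\sqrt\delta$, then $D\phi=O((\log(1/\delta))^{-a})$ at both. Otherwise, the bound on $D^2\phi$ shows that the two values of $D\phi$ differ by $O(\sqrt\delta)$.

Next we extend the functions to $\mathscr M$. Let $m$ be a smooth convex function with $m(\xi)=|\xi|$ for $|\xi|\ge1$, and put $\psi=C_1(d^2(\cdot,o)-\rho_0^2/4)$. The regularized maximum
$$\tfrac12\big(\phi+\psi+m(\phi-\psi)\big)$$
is convex on $\mathscr B$ and at least $\phi$. For large $C_1$, it equals $\phi$ where $d(\cdot,o)\le\rho_0/4$, and it equals $\psi$ where $d(\cdot,o)\ge3\rho_0/4$. Extend it by $\psi$. Applied to $f_1$ and $g_0$, this procedure defines $f$ and $g$ with the required regularity, convexity and coercivity. Both vanish at $o$.

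Take $\bar s_0\ge s_1+1$ large, and set
$$\bar s_{k+1}=\bar s_k+h(\bar s_k),\qquad x_k=\begin{cases}X_+(\bar s_k)&k\text{ even},\\X_-(\bar s_k)&k\text{ odd}.\end{cases}$$
By (3.4), (3.6) and the definition of $W_\pm$, the sequence satisfies (1.2) with $\alpha_k=\alpha$. Since $F(X_\pm)=E_\pm$, Lemma 3.3(ii) gives (1.3). This proves (i).

We have $\bar s_k\to\infty$ and $\bar s_{k+1}-\bar s_k\to0$. Hence the accumulation set is $\gamma([-\varepsilon,\varepsilon])$, which proves (ii).

Finally, near this segment, $\rho\omega\le F\le\rho$, and $F$ vanishes at the nearest point of $\gamma$. Convexity gives
$$\|\operatorname{grad}F\|\ge F/\rho\ge\omega\ge(\log(1/F))^{-a},$$
which proves (iii). □

**Remark 3.1.** In the flat case, the line searches of [13] produce convergent sequences for these same functions. So the failure there is due to the acceptance test (1.3). Nonmonotone relaxations of (1.3), with trial stepsize $\alpha$, accept the same steps and fail as well.

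## 4. CONVERGENCE ANALYSIS

In this section Problem (1.1) is convex. We first treat $\mathscr M=\mathbb R^n$, where one lemma serves both the planar and the higher-dimensional result.

Subtracting an affine function from $f$ and adding it to $g$ does not change the iterates. Use the tangent function of $f$ at a point of $S$, and then subtract a constant from $g$. We may thus assume that
$$f,g\ge0,\qquad S=\{f=g=0\}.$$
Put $u_k=\operatorname{grad}f(x_k)$ and $\Delta_k=x_{k+1}-x_k$. There is $v_k\in\partial g(x_{k+1})$ with $u_k+v_k=-\Delta_k/\alpha_k$. Consider the affine minorants
$$\ell_k^f(z)=f(x_k)+\langle u_k,z-x_k\rangle,\qquad\ell_k^g(z)=g(x_{k+1})+\langle v_k,z-x_{k+1}\rangle,$$
and put $\ell_k=\ell^f_k+\ell^g_k$ and $m_k=\ell_k(x_{k+1})$. Note that $m_k\ge f(x_k)-\|u_k\|\delta_k$.

**Lemma 4.1.** *For all indices $k,i$ and all $z,z'\in S$:*

(i) $\|x_{k+1}-z\|^2-\|x_k-z\|^2\le-2\alpha_km_k$;

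(ii) $|\langle u_k,z-z'\rangle|\le C\delta_k/\alpha_k$;

(iii) $\langle u_k-u_i,\Delta_i\rangle\ge-m_i-C\delta_k/\alpha_k$.

*Proof.* For every $x$,
$$\ell_k(x)=m_k+\langle\Delta_k,x_{k+1}-x\rangle/\alpha_k.$$
So $\ell_k(z)\le0$ gives (i). The same formula shows that $\ell_k\ge-C\delta_k/\alpha_k$ on bounded sets. On $S$, both $\ell_k^f$ and $\ell_k^g$ are nonpositive. Hence $|\ell^f_k|\le C\delta_k/\alpha_k$ on $S$, which gives (ii). Finally,
$$\ell_k(x_{i+1})-\langle u_k,\Delta_i\rangle=\ell^f_k(x_i)+\ell^g_k(x_{i+1})\le f(x_i)+g(x_{i+1})=m_i-\langle u_i,\Delta_i\rangle,$$
which gives (iii). □

**Theorem 4.1.** *For every convex problem on $\mathbb R$ or $\mathbb R^2$, the sequence generated by Algorithm 1 converges to a minimizer.*

*Proof.* If $S$ is a point, apply Proposition 2.1. If $S$ has nonempty interior, Lemma 4.1(ii) gives $\|u_k\|\lesssim\delta_k/\alpha_k$. Then $-\alpha_km_k\lesssim\delta_k^2$, and convergence follows from Lemma 4.1(i).

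It remains to treat $S=[0,L]\times\{0\}\subset\mathbb R^2$. Write $x_k=(t_k,y_k)$, so that $y_k\to0$, and suppose that $\{t_k\}$ does not converge. Since $\delta_k\to0$, there are a nondegenerate compact interval $J\subset(0,L)$ and arbitrarily late blocks $k_0\le k\le k_1$ such that
$$t_k\in J\ \text{ throughout the block},\qquad|t_{k_1}-t_{k_0}|\ge|J|/2.\tag{4.1}$$

Let $\phi$ be $f$ or $g$, and let $(q,p)\in\partial\phi(t,y)$ with $t\in J$. The subgradient inequality at the endpoints of $S$ and at $(t,2y)$ gives
$$c|q|\le py-\phi(t,y)\le\phi(t,2y)-2\phi(t,y).\tag{4.2}$$
In particular, $py\ge c|q|\geq 0$.

Put $\lambda=\operatorname{dist}(J,\{0,L\})/L$. For $t,t'\in J$, the point $(t',\lambda y)$ is a convex combination of $(t,y)$, with weight $\lambda$, and a point of $S$. Hence $\phi(t',\lambda y)\le\lambda\phi(t,y)$. Fix $t_*\in J$ and put $\psi(y)=\phi(t_*,y)/|y|$, which is nonnegative and nondecreasing in $|y|$ on each half-line. We obtain
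$$\psi(\lambda y)\le\phi(t,y)/|y|\le\psi(y/\lambda).$$
Thus (4.2) yields $|q|\lesssim|y|\,(\psi(2y/\lambda)-\psi(\lambda y))$. By telescoping, there is a summable sequence $\epsilon_i\geq 0$ such that $|q|\le2^{-i}\epsilon_i$ whenever $2^{-i-1}<|y|\le2^{-i}$, $i\ge0$. Consequently,
$$|q|\le2^{-j}\bar\epsilon_j\ \text{ if }|y|\le2^{-j},\qquad\text{where }\bar\epsilon_j=\sum_{i\ge j}2^{j-i}\epsilon_i\text{ is summable.}\tag{4.3}$$

Now consider the steps with $t_k,t_{k+1}\in J$. If $y_ky_{k+1}\le0$ and $k\in I_j$, then $|y_k|,|y_{k+1}|\le\delta_k$. Hence $F(x_{k+1})\lesssim2^{-j}$, and (4.3) gives $|t_{k+1}-t_k|\lesssim\alpha_k\delta_k\bar\epsilon_j$. By Lemma 2.1, the sum of $|t_{k+1}-t_k|$ over all such steps is finite.

If $y_ky_{k+1}>0$, the $y$-components $p_f,p_g$ of $u_k,v_k$ satisfy $p_fy_k\ge0$ and $p_gy_k\ge0$. Therefore $|y_k|-|y_{k+1}|=\alpha_k(|p_f|+|p_g|)$, and (4.2) gives
$$|t_{k+1}-t_k|\lesssim|y_k|(|y_k|-|y_{k+1}|)\le y_k^2-y_{k+1}^2.$$
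In a block, the remaining steps increase $y_k^2$ by at most $\delta_k^2$ each. So the steps with $y_ky_{k+1}>0$ contribute $O(y_{k_0}^2+\sum_{k\ge k_0}\delta_k^2)$.

Both contributions tend to zero as $k_0\to\infty$, contradicting (4.1). □

**Theorem 4.2.** *Consider a convex problem on $\mathbb R^n$, $n\ge3$. If $f$ satisfies $(\mathrm L_a)$ with $a>\frac12-\frac1n$, then the sequence generated by Algorithm 1 converges to a minimizer.*

*Proof.* We may assume that $S$ contains two points $z\ne z'$. For large $j$, let $B_j=\{k\in I_j:m_k<0\}$, and put $\eta_k=-m_k/\delta_k$. By Lemma 4.1(i), it suffices to show that
$$\sum_j\sum_{k\in B_j}\alpha_k\delta_k\eta_k<\infty.$$

Let $k\in B_j$. Then $f(x_k)\le\|u_k\|\delta_k$. Applying (2.1) and $f\ge0$ at $x_k-2\delta_ku_k/\|u_k\|$ gives $2\delta_k\|u_k\|\le f(x_k)+C\delta_kj^{-a}$. Also, $F(x_{k+1})\le m_k+C\delta_kj^{-a}$. Hence
$$\eta_k\le\|u_k\|\lesssim j^{-a},\qquad F(x_{k+1})\lesssim2^{-j}j^{-a}.$$
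By Lemma 2.1, the indices in $B_j$ with $\alpha_k\le1/j$ or $\eta_k\le1/j$ contribute $O(j^{-1-a})$, which is summable. If other indices remain in $B_j$, choose one, $k(j)$, that maximizes $\eta_k$, and put $\bar\eta_j=\eta_{k(j)}$. If none remain, put $\bar\eta_j=0$. By Lemma 2.1 again, it suffices to prove that
$$\sum_j\bar\eta_j\,j^{-a}<\infty.\tag{4.4}$$

Let $J$ be a large power of $2$. Split the indices $j\in[J,2J)$ with $\bar\eta_j>0$ into residue classes modulo $3\log_2J$. For $i<j$ in one class,
$$\delta_{k(j)}/\alpha_{k(j)}\le2J\,2^{-j}\le4J^{-2}\delta_{k(i)},\qquad\bar\eta_i\ge\frac1{2J}.$$
Let $\bar u_j$ be the projection of $u_{k(j)}$ onto $\Pi=(z-z')^\perp$. By Lemma 4.1(ii), it differs from $u_{k(j)}$ by $O(J2^{-J})$. Divide Lemma 4.1(iii) by $\delta_{k(i)}$, project $\Delta_{k(i)}$ onto $\Pi$, and normalize. This gives a unit vector $e_i\in\Pi$ such that
$$\langle\bar u_j-\bar u_i,e_i\rangle\ge\bar\eta_i/2\quad\text{for all }j>i\text{ in the class of }i.\tag{4.5}$$
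For the last index of a class, choose $e_i$ arbitrarily.

Take $\varrho=CJ^{-a}$ larger than all the $\|u_{k(i)}\|$, and consider the caps
$$\mathcal C_i=\{v\in\Pi:\ \|v-\bar u_i\|\le\varrho,\ \langle v-\bar u_i,e_i\rangle<-\varrho+\bar\eta_i/2\}.$$
By (4.5), $\mathcal C_i$ misses the ball of radius $\varrho$ about each later $\bar u_j$ in its class. So the caps in one class are disjoint. They lie in a ball of radius $2\varrho$ in the $(n-1)$-dimensional space $\Pi$, and $\mathcal C_i$ has volume $\asymp\varrho^{n-1}(\bar\eta_i/\varrho)^{n/2}$. Comparing volumes and summing over the classes, we find
$$\sum_{J\le i<2J}(\bar\eta_i/\varrho)^{n/2}\lesssim\log J.$$
Hölder's inequality then gives
$$\sum_{J\le i<2J}\bar\eta_i\,i^{-a}\lesssim J^{1-2/n-2a}(\log J)^{2/n}.$$
The exponent of $J$ is negative. Summing over powers of $2$ proves (4.4). □

In the examples of Theorem 3.1, $f$ and $g$ have a common minimizer. The next result shows that examples with this property cannot reach any exponent above $\frac12$.

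**Theorem 4.3.** *Consider a convex problem on any Hadamard manifold. If $f$ and $g$ have a common minimizer and $f$ satisfies $(\mathrm L_a)$ with $a>\frac12$, then the sequence generated by Algorithm 1 converges to a minimizer.*

*Proof.* Normalize $\min f=\min g=0$, and fix $z\in S$. For $\xi\in T_x\mathscr M$, the expression
$$\big\langle\exp_{x'}^{-1}(\exp_x\xi)-\exp_{x'}^{-1}x,\ \exp_{x'}^{-1}z\big\rangle-\langle\xi,\exp_x^{-1}z\rangle$$
is smooth and vanishes when $\xi=0$ or $x'=x$. On compact sets, its modulus is therefore at most $C_1\|\xi\|d(x,x')$.

Take $x=x_k$, $x'=x_{k+1}$ and $\xi=-\alpha_ku_k$, where $u_k=\operatorname{grad}f(x_k)$. Then $\alpha_k^{-1}\exp_{x'}^{-1}(\exp_x\xi)\in\partial g(x')$. The triangle comparison inequality [3, Proposition 2.2] and the two subgradient inequalities at $z$ give
$$d^2(x_{k+1},z)-d^2(x_k,z)\le2\big\langle\exp_{x_{k+1}}^{-1}x_k,\exp_{x_{k+1}}^{-1}z\big\rangle\le2\alpha_k\big(C_1\|u_k\|\delta_k-f(x_k)-g(x_{k+1})\big).$$
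Let $k\in I_j$ with $j$ large. Use (2.1) and $f\ge0$ at distance $2C_1\delta_k$ from $x_k$ in the direction $-u_k$. This gives $2C_1\|u_k\|\delta_k\le f(x_k)+C\delta_kj^{-a}$. Hence
$$d^2(x_{k+1},z)-d^2(x_k,z)\le\alpha_k\big(C\delta_kj^{-a}-f(x_k)-2g(x_{k+1})\big).$$
If the right-hand side is positive, then $f(x_k)$, $g(x_{k+1})$ and $\|u_k\|\delta_k$ are all $O(\delta_kj^{-a})$. In that case $F(x_{k+1})\lesssim2^{-j}j^{-a}$. By Lemma 2.1, the positive increments with $k\in I_j$ add up to $O(j^{-2a})$, which is summable. □

Combining Theorems 3.1, 4.1 and 4.2 gives the classification announced in the introduction.

**Corollary 4.1.** *Fix the parameters $\alpha_{\min},\alpha_{\max},\tau,\sigma$ of Algorithm 1.*

(i) *Every run converges for every convex problem on $\mathscr M$ if and only if $\mathscr M$ is isometric to $\mathbb R$ or $\mathbb R^2$.*

(ii) *For $n\ge3$ and $a>0$, every run converges for every convex problem on $\mathbb R^n$ satisfying $(\mathrm L_a)$ if and only if $a>\frac12-\frac1n$.*

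## 5. CONCLUSION

Except on the Euclidean line and plane, the isolatedness hypothesis of [3, Theorem 4.2] cannot be replaced by convexity, even in combination with the KL property. In $\mathbb R^n$, $n\ge3$, a logarithmic modulus of continuity for the gradient restores convergence for convex problems exactly when its exponent exceeds $\frac12-\frac1n$. On every non-flat Hadamard manifold, convergence can fail at the larger exponent $\frac12-\frac1{2n}$. For convex problems on such a manifold whose two terms share a minimizer, the critical exponent lies in $[\frac12-\frac1{2n},\frac12]$. We leave open its exact value, as well as the case without a common minimizer.
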